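# The Worst-Case Price of Identical Policies in Entropy-Regularized Games with Pairwise Mean-Field Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field methods give every agent the same policy, and this restriction can lower the performance of a finite population. We determine the largest possible loss for the entropy-regularized games of Guan, Zhou, Pakniyat and Tsiotras. In these games the horizon is finite, the dynamics are decoupled, each agent observes only its own state, and rewards are Lipschitz functions of a bounded pairwise average. Performance is the average regularized reward of the $N$ agents, and the worst-case game may depend on $N$ and on the temperature. We construct three-state games that give an explicit lower bound on the loss. We then prove that this bound is exact up to $\mathcal O(R/N)$, where $R$ is the reward scale, at every temperature and for state and action spaces of any finite size. For large $N$, it is also exact up to a factor $1+o(1)$ in the reward scale. Let $\kappa$ denote $R$ divided by the temperature. As $\kappa$ decreases, the worst-case loss passes through the orders $R/\sqrt N$, $R\kappa/(N\log(N/\kappa^2))$ and $R/N$ before it vanishes, and we obtain the leading constant in each regime. The main tool is a sharp transport–entropy inequality for sums of independent bounded random variables.

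## I. Introduction

Mean-field games replace a large population by a representative agent and a distribution [1], [2]. The resulting policy is then deployed by every member of the finite population. With finite state and action spaces, entropy regularization makes this policy computable by fixed-point iteration at high temperature [3].

Guan, Zhou, Pakniyat and Tsiotras [4] proposed to use the reference policy in the regularizer to shape the behavior of the population. For decoupled dynamics and pairwise rewards, they proved a contraction theorem and an $\mathcal O(1/\sqrt N)$ approximate Nash property. Their Assumption 3 restricts all agents to one policy, and they remark, without quantifying it, that this restriction generally costs performance. The size of that cost limits what any extension of their framework to individual policies can gain.

The cost of identical policies has mainly been studied without regularization. Arabneydi and Mahajan [5] showed that it can be arbitrarily large when the empirical distribution must hit a target. Identical policies are optimal in exchangeable teams with convex action sets and costs [6], and asymptotically optimal in several nonconvex models [7], [8], [9]. The design of the best identical policy is treated in [10]. For finite spaces, an $\mathcal O(1/\sqrt N)$ guarantee against non-identical policies was established in [11], in a model that also allows coupled dynamics and observation of the mean field.

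Regularization introduces a trade-off that these results do not capture. Assigning different roles to the agents reduces the fluctuations of the empirical distribution, but it increases their total divergence from the common reference policy. Resolving this trade-off requires comparing independent samples from different laws with i.i.d. samples from the average law. For Bernoulli variables, such comparisons go back to Hoeffding [12] and Ehm [13]. Han and Niles-Weed [14] and Liang and Han [15] bounded the $\chi^2$ divergence between the two models for general overlapping laws. We need instead a Wasserstein bound in terms of relative entropy that remains sharp for mutually singular laws, and we are not aware of an earlier bound of this kind.

*Contributions:* We construct games in the model of [4] in which identical policies lose at least an explicit amount (Theorem 1). We prove a transport–entropy inequality for sums of independent $[0,1]$-valued variables with an asymptotically optimal constant (Theorem 2). It implies that our construction is essentially the worst case at every temperature (Theorem 3), and yields the leading constant in each asymptotic regime (Corollary 1). The pairwise form of the rewards is essential: the result fails for general Lipschitz mean-field rewards.

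## II. Problem Formulation

We use the model of [4] with $N\ge2$ agents, finite state and action spaces $\mathcal S$ and $\mathcal A$, and times $t=0,\dots,H$, where $H\ge1$. Logarithms are natural, and $\mathrm d_{\rm TV}$ is half the $\ell_1$ distance.

*a) Dynamics:* The initial states are i.i.d. with law $\mu_0$. Agent $i$ draws $a^i_t\sim\pi^i_t(\cdot|s^i_t)$ and moves to $s^i_{t+1}\sim\mathcal T(\cdot|s^i_t,a^i_t)$, independently of the other agents.

*b) Rewards:* At time $t$, agent $i$ receives
$$
\mathcal R^i_t=\Theta_t\Big(\frac1N\sum_{k=1}^NL_t(s^i_t,a^i_t,s^k_t)\Big).
$$

**Assumption 1.** Every $\Theta_t$ is $K_\Theta$-Lipschitz, and $|L_t|\le L_{\max}$, where $K_\Theta,L_{\max}>0$.

*c) Regularized performance:* Given a strictly positive reference policy $\rho$ and an inverse temperature $\beta>0$, let
$$
J^i=\mathbb E\sum_{t=0}^H\Big(\mathcal R^i_t-\frac1\beta\log\frac{\pi^i_t(a^i_t|s^i_t)}{\rho_t(a^i_t|s^i_t)}\Big),
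\qquad V(\pi^1,\dots,\pi^N)=\frac1N\sum_{i=1}^NJ^i .
$$
The reward scale and the normalized inverse temperature are
$$
R=HK_\Theta L_{\max},\qquad \kappa=\beta R .
$$

**Definition 1.** The *loss* of a game is
$$
\max_{\pi^1,\dots,\pi^N}V(\pi^1,\dots,\pi^N)-\max_\pi V(\pi,\dots,\pi).
$$
The *worst-case loss* $\Delta_N$ is the supremum of the loss over all games and reference policies with the given $N,H,\beta,K_\Theta$ and $L_{\max}$.

Definition 1 takes the viewpoint of a coordinator. For selfish agents the corresponding question has a short answer, which we record for comparison.

**Proposition 1.** *If $N\ge\kappa$, then in every Nash equilibrium for the payoffs $J^i$ all agents have the same trajectory law. If $N<\kappa$, this fails for some game.*

The proofs of Proposition 1 and of all lemmas are in the appendix.

## III. A Lower Bound from Role Assignment

Let $h(p)=-p\log p-(1-p)\log(1-p)$. For integers $0\le m\le n/2$, define
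$$
g_n(m)=\mathbb E\,|\mathrm{Bin}(n,m/n)-m|,\qquad c_n(m)=n\,h(m/n).
$$
Suppose that a task needs exactly $m$ of $n$ agents. Appointing them, rather than letting each agent volunteer with probability $m/n$, removes a mean error of $g_n(m)$ and costs entropy $c_n(m)$. The best net gain is
$$
\Psi_N(\kappa)=\max_{m\in\mathbb Z,\ 0\le m\le N/2}\big\{2\kappa\,g_N(m)-c_N(m)\big\}. \tag{1}
$$

**Theorem 1.** *For all $N\ge2$, $H$, $\beta$, $K_\Theta$ and $L_{\max}$, there is a game with three states and two actions whose loss is at least $\Psi_N(\kappa)/(\beta N)$.*

*Proof.* Let $m$ attain (1). There is nothing to prove if $m=0$, so assume $m\ge1$. As in [5], we penalize deviations from a target distribution.

Take $\mathcal S=\{0,+1,-1\}$ and $\mathcal A=\{+1,-1\}$. All agents start at $0$, action $a$ leads from $0$ to state $a$, and the states $\pm1$ are absorbing. Set $L_t(s,a,s')=L_{\max}s'$, $\Theta_0=0$, and
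$$
\Theta_t(x)=-K_\Theta\,|x-L_{\max}(2m/N-1)|,\qquad t\ge1 .
$$
If $j$ agents move to $+1$, every agent collects $-2R|j-m|/N$ in total. The reference policy plays $+1$ with a probability $q$ to be chosen. Actions after time $0$ affect only the regularizer, so both maxima in Definition 1 are attained by following $\rho$ at those times.

An identical policy that initially plays $+1$ with probability $p$ gives
$$
\beta NV=-2\kappa\,b(p)-N\,\mathrm{kl}(p\|q),\qquad b(p)=\mathbb E|\mathrm{Bin}(N,p)-m|,
$$
where $\mathrm{kl}$ is the binary relative entropy. The function $b$ is convex, being the Bernstein polynomial of a convex function. Hence $V$ is concave in $p$. Choose $q\in(0,1)$ by
$$
\log\frac q{1-q}=\log\frac m{N-m}+\frac{2\kappa}N\,b'(m/N).
$$
Then $p=m/N$ is stationary, and the best identical policy gives
$$
\beta NV=-2\kappa g_N(m)-N\,\mathrm{kl}(m/N\|q).
$$
Sending $m$ agents to $+1$ and the others to $-1$ gives instead
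$$
\beta NV=m\log q+(N-m)\log(1-q)=-c_N(m)-N\,\mathrm{kl}(m/N\|q).
$$
The difference is $\Psi_N(\kappa)$. ∎

In the infinite-population version of this game, an agent's reward does not depend on its own state or action. The equilibrium operator of [4] is therefore constant, so the loss is not caused by a failure of contraction.

## IV. The Matching Upper Bound

### A. Averaging the Policies

A *family* $\mathbf P=(P_1,\dots,P_n)$ consists of finitely supported laws on $[0,1]$. We write
$$
\bar P=\frac1n\sum_kP_k,\qquad \bar{\mathbf P}=(\bar P,\dots,\bar P),\qquad I(\mathbf P)=\sum_k\mathrm{KL}(P_k\|\bar P).
$$
Let $S(\mathbf P)$ be a sum of independent variables with laws $P_1,\dots,P_n$. The Wasserstein distance between two such sums is
$$
W(\mathbf P,\mathbf Q)=\sup_{\theta\ 1\text{-Lipschitz}}\big\{\mathbb E\,\theta(S(\mathbf P))-\mathbb E\,\theta(S(\mathbf Q))\big\}.
$$
Finally, let $w_n(I)=\sup\{W(\mathbf P,\bar{\mathbf P}):I(\mathbf P)\le I\}$. The first lemma reduces the dynamic game to this scalar quantity.

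**Lemma 1.** *Under Assumption 1,*
$$
\beta N\Delta_N\le\sup_{I\ge0}\Big\{2\kappa\Big(w_{N-1}(I)+\min\Big\{1,\frac{3I}{2N}\Big\}\Big)-I\Big\}.
$$

### B. A Transport–Entropy Inequality

We use two known approximations. The first is Goldstein's mean central limit theorem [16]. If $\xi_k$ are independent and centered with total variance $\sigma^2>0$, then the Wasserstein distance between $\sum_k\xi_k$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_k\mathbb E|\xi_k|^3$. In particular, every $S(\mathbf P)$ is within distance $1$ of the normal law with the same mean and variance.

The second is the standard Bernoulli–Poisson coupling. For $q\in[0,1]$, couple $\zeta\sim\mathrm{Ber}(q)$ and $X\sim\mathrm{Poi}(q)$ so that $X\ge1$ implies $\zeta=1$. Then $d=X-\zeta$ is centered, and
$$
\mathbb P\{d=-1\}=q-1+e^{-q},\qquad \mathbb P\{d=j-1\}=\frac{e^{-q}q^j}{j!}\quad(j\ge2). \tag{2}
$$
Thus $\mathbb E|d|\le q^2$. Consequently, $\mathrm{Bin}(n,M/n)$ and $\mathrm{Poi}(M)$ can be coupled at mean distance at most $M^2/n$.

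Write $g(m)=\mathbb E|\mathrm{Poi}(m)-m|=2m^{m+1}e^{-m}/m!$ for integers $m\ge0$. The two approximations give
$$
\Big|g_n(m)-\sqrt{2m(1-m/n)/\pi}\Big|\le1,\qquad |g_n(m)-g(m)|\le m^2/n. \tag{3}
$$
We also have the elementary bounds
$$
g_n(m)\le\sqrt{m(1-m/n)},\qquad g(m)\le\sqrt m,\qquad m\log\frac nm\le c_n(m)\le m\log\frac{en}m. \tag{4}
$$

Let $G_n$ be the smallest concave nondecreasing function on $[0,\infty)$ such that $G_n(c_n(m))\ge g_n(m)$ for all integers $0\le m\le n/2$. Then $G_n(0)=0$, $G_n\le\sqrt n/2$, and $G_n(I)/I$ is nonincreasing. Taking $m=\lfloor\frac12\log^2n\rfloor$ in (3) and (4) shows that $G_n(\log^3n)\ge\frac12\log n$ for large $n$. Hence, for large $n$,
$$
G_n(I)\ge\tfrac12\min\{\log n,\ I/\log^2n\}\qquad\text{for all }I\ge0. \tag{5}
$$

**Theorem 2.** *For all $n\ge1$ and $I\ge0$, we have $w_n(I)\le G_n(I)+4$. Moreover, there are absolute constants $C_0$ and $n_0$ such that, for all $n\ge n_0$ and $I\ge0$,*
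$$
w_n(I)\le\Big(1+C_0\frac{\log\log n}{\log n}\Big)G_n(I).
$$

The family with $m$ point masses at $1$ and $n-m$ at $0$ shows that $w_n(c_n(m))\ge g_n(m)$. Every concave nondecreasing upper bound on $w_n$ is therefore at least $G_n$.

The proof rests on three lemmas. The first gives the entropy cost of reducing the variance.

**Lemma 2.** *Let $\bar P$ have variance $v=p(1-p)$, where $0<p\le1/2$, and let $v_0\le v$ be the average of the variances of $P_1,\dots,P_n$. Then*
$$
I(\mathbf P)\ge\big(1-\sqrt{v_0/v}\big)\,n\,h(p).
$$

When $I$ is small, the normal approximation is too coarse. Call a family $\mathbf Q$ *$M$-sparse* if there are a law $B_0$ and numbers $q_k\in[0,1]$, with $\sum_kq_k=M$, such that $Q_k\ge(1-q_k)B_0$ for every $k$. The next two lemmas bound $W$ for sparse families and show that a family with small $I$ is close to a sparse one.

**Lemma 3.** *If $n\ge8$ and $\mathbf Q$ is $M$-sparse, then*
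$$
W(\mathbf Q,\bar{\mathbf Q})\le G_n\big(M\log(en)\big)+Mn^{-1/3}+M^2/n .
$$

**Lemma 4.** *Let $n\ge2$, $T\ge e^2$, $0<\eta\le1$ and $I=I(\mathbf P)\le n/2$. There is an $M$-sparse family $\mathbf Q$ such that $\bar Q=\bar P$,*
$$
M\le\frac I{\log T-1},\qquad\text{and}\qquad W(\mathbf P,\mathbf Q)\le2\eta M+2I\sqrt{\frac{5T}{\eta(n-1)}} .
$$

*Proof of Theorem 2.* Since $G_n$ is nondecreasing, it suffices to bound $W=W(\mathbf P,\bar{\mathbf P})$ in terms of $I=I(\mathbf P)$. We use the notation of Lemma 2; the case $v=0$ is trivial.

Set $\alpha=1-\sqrt{v_0/v}$ and $m=\lfloor np\rfloor$. The two sums have the same mean and have variances $nv_0$ and $nv$. Comparing each with its normal approximation gives
$$
W\le2+\alpha\sqrt{2nv/\pi}.
$$
Since $0\le nv-m(1-m/n)\le1$, the first bound in (3) gives $\sqrt{2nv/\pi}\le g_n(m)+2$. Lemma 2 gives $I\ge\alpha c_n(m)$, so $G_n(I)\ge\alpha g_n(m)$ by concavity. Therefore $W\le G_n(I)+4$.

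Now let $n$ be large. If $I\ge\log^3n$, the bound just proved and (5) give $W\le(1+8/\log n)G_n(I)$.

If $I\le\log^3n$, apply Lemma 4 with $T=n/\log^8n$ and $\eta=1/\log^2n$, and then apply Lemma 3 to $\mathbf Q$. Here $M=\mathcal O(I/\log n)$, and each of the four error terms in these lemmas is $\mathcal O(I/\log^3n)$. The triangle inequality yields
$$
W\le G_n\Big(\frac{\log n+1}{\log T-1}\,I\Big)+\mathcal O\Big(\frac I{\log^3n}\Big).
$$
The first term is at most $(1+\mathcal O(\log\log n/\log n))G_n(I)$, because $G_n(I)/I$ is nonincreasing. The second is $\mathcal O(G_n(I)/\log n)$ by (5). ∎

### C. The Worst-Case Loss

We can now show that the construction of Section III is essentially optimal.

**Theorem 3.** *Under Assumption 1, for all $N\ge2$ and $\kappa>0$,*
$$
\frac{\Psi_N(\kappa)}{\beta N}\le\Delta_N\le\frac{\Psi_N(\kappa)}{\beta N}+\frac{12R}N. \tag{6}
$$
*Moreover, there are absolute constants $C$ and $N_0$ such that, for all $N\ge N_0$ and $\kappa>0$,*
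$$
\Psi_N(\kappa)\le\beta N\Delta_N\le\Psi_N\big((1+\epsilon_N)\kappa\big),\qquad \epsilon_N=C\,\frac{\log\log N}{\log N}. \tag{7}
$$

*Proof.* The lower bounds are Theorem 1. For any $\kappa'>0$, the increasing affine function $I\mapsto(I+\Psi_N(\kappa'))/(2\kappa')$ lies above all the points $(c_N(m),g_N(m))$, and hence above $G_N$. Thus
$$
2\kappa'G_N(I)-I\le\Psi_N(\kappa')\qquad\text{for all }I\ge0. \tag{8}
$$

Next we compare $G_{N-1}$ with $G_N$. Among sums of $N$ independent Bernoulli variables with a given mean, the binomial law maximizes the expectation of every convex function [12]. Hence $g_{N-1}(m)\le g_N(m)$. Also, $c_N(m)\le\frac N{N-1}c_{N-1}(m)$ for $m\le(N-1)/2$. By the minimality of $G_{N-1}$,
$$
G_{N-1}(I)\le G_N\Big(\frac{NI}{N-1}\Big)\le\frac N{N-1}G_N(I)\le G_N(I)+1 .
$$

By Theorem 2, the factor multiplying $2\kappa$ in Lemma 1 is therefore at most $G_N(I)+6$. Together with (8), this proves (6).

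For large $N$, (5) gives $\min\{1,3I/(2N)\}\le2G_N(I)/\log N$. The second part of Theorem 2 then bounds the same factor by $(1+\epsilon_N)G_N(I)$. Now (7) follows from (8) with $\kappa'=(1+\epsilon_N)\kappa$. ∎

**Corollary 1.** *In (a)–(c), let $N\to\infty$, with the other parameters allowed to depend on $N$.*

*(a) If $\kappa/\sqrt N\to a\in(0,\infty]$, then*
$$
\frac{\sqrt N\,\Delta_N}R\to\max_{0\le p\le1/2}\Big\{\sqrt{8p(1-p)/\pi}-\frac{h(p)}a\Big\}.
$$
*For $a=\infty$, the limit is $\sqrt{2/\pi}$.*

*(b) If $\kappa/\sqrt N\to0$ and $\kappa/\log N\to\infty$, then*
$$
\Delta_N=(1+o(1))\,\frac{2R\kappa}{\pi N\log(N/\kappa^2)} .
$$

*(c) If $(\log N)/\kappa\to\lambda\in(0,\infty)$, then*
$$
\frac{N\Delta_N}R\to\max_{m=0,1,2,\dots}\Big\{\frac{4m^{m+1}e^{-m}}{m!}-\lambda m\Big\}.
$$

*(d) As $\kappa\to\infty$, the largest $N$ with $\Delta_N>0$ satisfies $\log N=4\kappa/e+\mathcal O(\log\kappa)$.*

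*Proof.* By (3) and (6),
$$
\frac{N\Delta_N}R=\max_m\Big\{\sqrt{8m(1-m/N)/\pi}-\frac{c_N(m)}\kappa\Big\}+\mathcal O(1). \tag{9}
$$
Setting $p=m/N$ and dividing by $\sqrt N$ proves (a).

For (b), let $\Lambda=\log(N/\kappa^2)$, so that $\Lambda\to\infty$ and $\kappa/\Lambda\to\infty$. Since $c_N(m)\ge m\log2$, a positive term in (9) has $m\le6\kappa^2$. For such $m$, we have $c_N(m)\ge m(\Lambda-\log6)$. Maximizing over $\sqrt m$ bounds the term by $2\kappa/(\pi(\Lambda-\log6))$. By (4), the choice $m=\lceil2\kappa^2/(\pi\Lambda^2)\rceil$ attains $(1+o(1))\,2\kappa/(\pi\Lambda)$.

For (c), the bounds (4) show that a positive term in (1) has $m=\mathcal O(\kappa^2)$. For these $m$, $\log(N/m)/\kappa\to\lambda$ uniformly, so (4) further forces $m=\mathcal O(1)$. For fixed $m$, we have $g_N(m)\to g(m)$ and $c_N(m)/\kappa\to\lambda m$. Hence $\Psi_N(\kappa)/\kappa$ has the stated limit. The same holds with $(1+\epsilon_N)\kappa$ in place of $\kappa$, and (7) applies.

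For (d), note that $g_N(1)=2(1-1/N)^N$. The term $m=1$ shows that
$$
\Delta_N>0\quad\text{whenever}\quad\log N+1<4\kappa(1-1/N)^N. \tag{10}
$$
For large $\kappa$, this includes $N=\lfloor e^{4\kappa/e-2}\rfloor$.

Conversely, we claim that $c_N(m)\ge\frac e2g_N(m)\log N$ for all large $N$ and all $m$. For $m=1$, use $g_N(1)\le2/e$. For $2\le m\le N/2$, (4) gives $c_N(m)/g_N(m)\ge\sqrt m\log(N/m)$. This function is smallest at an endpoint of the interval. At both endpoints it exceeds $\frac e2\log N$ for large $N$, since $\sqrt2>e/2$. The claim and (7) give $\Delta_N=0$ whenever $N$ is large and $(1+\epsilon_N)\kappa\le\frac e4\log N$, which proves (d). ∎

In regime (a), the extremal game appoints a positive fraction of the population. In regime (b), it appoints a number of agents that is large but $o(N)$. In regime (c), it appoints a bounded number, and the limit is a piecewise linear function of $\lambda$.

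## V. Examples

*a) Numerical values:* Take $\kappa=10$. By Proposition 1, all Nash equilibria are symmetric once $N\ge10$. By (10), however, a coordinator can gain from role assignment in some game for every $N\le9\times10^5$. The table evaluates the lower bound of Theorem 1 on $\beta N\Delta_N$, rounded to one decimal.

| $N$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|
| Appointed agents $m$ | 9 | 2 | 1 | 1 |
| $2\kappa g_N(m)-c_N(m)$ | 15.0 | 7.2 | 4.5 | 2.2 |

*b) General Lipschitz rewards:* By [4, Lemma 1], pairwise rewards are $2K_\Theta L_{\max}$-Lipschitz in total variation. This property alone does not imply Theorem 3, as a variant of the example in [5] shows.

Let each agent choose one of $N$ absorbing states at time $0$, with uniform $\rho$. At times $t\ge1$, let the reward be $-2K_\Theta L_{\max}$ times the total variation distance between the empirical distribution and the uniform law on these states. That distance equals the fraction of these states that are empty. Under an identical policy with probabilities $p_s$, its mean is
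$$
\frac1N\sum_s(1-p_s)^N\ge(1-1/N)^N\ge\frac14 .
$$
Assigning one agent to each state gives $V=-(\log N)/\beta$. At $\kappa=4\log N$, the loss is therefore at least $R/4$. For pairwise rewards, it is $\mathcal O(R/N)$ by Corollary 1(c).

*c) Smooth rewards:* The kink of $\Theta_t$ in Theorem 1 also matters. Suppose that every $\Theta_t'$ is $K_2$-Lipschitz, as for the quadratic function used in [4]. We show at the end of the appendix that the loss is then zero whenever
$$
N\ge\kappa\,(3+2L_{\max}K_2/K_\Theta). \tag{11}
$$

## VI. Conclusion

We determined the worst-case loss from identical policies in entropy-regularized games with decoupled dynamics, own-state policies and pairwise Lipschitz rewards. Up to the errors in Theorem 3, it is given by the one-dimensional maximization (1) and is attained by a three-state game with two roles. Larger state spaces and more elaborate role assignments do not increase it beyond these errors. Whether a comparable formula holds when the dynamics are coupled, or when agents observe the empirical distribution, remains open.

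## Appendix

*Proof of Proposition 1.* Fix a Nash equilibrium with trajectory laws $\mathsf P_1,\dots,\mathsf P_N$. Agent $i$ faces a regularized Markov decision process. Its reward $r^i_t(s,a)$ is obtained by averaging over the states of the other agents. The soft Bellman equations [17], with value functions $v_t$ and $v_{H+1}=0$, read
$$
r^i_t(s,a)+\sum_{s'}\mathcal T(s'|s,a)v_{t+1}(s')-v_t(s)=\frac1\beta\log\frac{\pi^*_t(a|s)}{\rho_t(a|s)} .
$$
Summing along trajectories shows that a policy with trajectory law $\mathsf P$ falls short of the optimum by $\beta^{-1}\mathrm{KL}(\mathsf P\|\mathsf P^*)$, where $\mathsf P^*$ is the law under $\pi^*$. In particular, $\mathsf P_i=\mathsf P^*$.

Apply this to agent $i$ using the policy of agent $j$, and conversely, and add the two identities:
$$
\mathrm{KL}(\mathsf P_i\|\mathsf P_j)+\mathrm{KL}(\mathsf P_j\|\mathsf P_i)=\beta\int\sum_t(r^i_t-r^j_t)\,d(\mathsf P_i-\mathsf P_j).
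$$
Let $\delta=\mathrm d_{\rm TV}(\mathsf P_i,\mathsf P_j)$. The averages defining $r^i_t$ and $r^j_t$ differ only in the law of one agent. Hence $r^i_0=r^j_0$ and $|r^i_t-r^j_t|\le2K_\Theta L_{\max}\delta/N$, so the right side is at most $4\kappa\delta^2/N$. If $\delta>0$, the left side exceeds $4\delta^2$, because Pinsker's inequality is then strict. This forces $N<\kappa$.

For the converse, use the dynamics of Theorem 1 with uniform $\rho$, $\Theta_t(x)=K_\Theta x$ and $L_t(s,a,s')=-L_{\max}ss'$. The equilibrium conditions for the mean initial actions $u_i$ are
$$
u_i=\tanh\Big(-\frac\kappa N\sum_{k\ne i}u_k\Big).
$$
If $\kappa>N$, the equation $u=\tanh(\kappa u/N)$ has a positive solution, and $(u,-u,0,\dots,0)$ is an equilibrium. ∎

*Proof of Lemma 1.* Fix a game and policies with trajectory laws $\mathsf P_i$. Let $\bar{\mathsf P}$ be their average, let $\mathsf P_\rho$ be the law under $\rho$, and set $I=\sum_i\mathrm{KL}(\mathsf P_i\|\bar{\mathsf P})$. The total regularization cost, multiplied by $\beta$, is
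$$
\sum_i\mathrm{KL}(\mathsf P_i\|\mathsf P_\rho)=I+N\,\mathrm{KL}(\bar{\mathsf P}\|\mathsf P_\rho).
$$

Following Derman and Strauch [18], define $\bar\pi_t(a|s)=\bar{\mathsf P}(a_t=a\mid s_t=s)$, with an arbitrary choice at states of probability zero. Under $\bar{\mathsf P}$, the next state given the past has law $\mathcal T(\cdot|s_t,a_t)$. By induction, $\bar\pi$ has the same state-action marginals as $\bar{\mathsf P}$ at every time. By the chain rule and the convexity of relative entropy, its divergence from $\mathsf P_\rho$ is at most $\mathrm{KL}(\bar{\mathsf P}\|\mathsf P_\rho)$. Giving $\bar\pi$ to all agents thus saves at least $I/\beta$ in total regularization cost.

It remains to bound the reward that is lost. Fix $t$. Let $\nu_i$ be the law of $X_i=(s^i_t,a^i_t)$, and let $\bar\nu$ be the average of these laws. For $x=(s,a)$ and $x'=(s',a')$, set
$$
\ell(x,x')=\frac{L_t(s,a,s')+L_{\max}}{2L_{\max}},\qquad
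\theta(y)=\frac{N}{2K_\Theta L_{\max}}\,\Theta_t\Big(\frac{2L_{\max}y}N-L_{\max}\Big).
$$
Then $\ell\in[0,1]$ and $\theta$ is $1$-Lipschitz. Define
$$
u_i(x)=\mathbb E\,\theta\Big(\ell(x,x)+\sum_{k\ne i}\ell(x,X_k)\Big).
$$
Let $U_x(\nu)$ be the same expectation when the $N-1$ variables $X_k$ are i.i.d. with law $\nu$. The total reward lost at time $t$ is $2K_\Theta L_{\max}D_t$, where
$$
D_t=\frac1N\sum_i\int\big(u_i(x)-U_x(\bar\nu)\big)\,\nu_i(dx).
$$
We have $D_0=0$, because all initial states have law $\mu_0$.

Let $\bar\nu_{-i}$ be the average of the laws $\nu_k$ with $k\ne i$. An average minimizes the sum of the divergences to it, so data processing gives
$$
\sum_{k\ne i}\mathrm{KL}(\nu_k\|\bar\nu_{-i})\le\sum_{k\ne i}\mathrm{KL}(\nu_k\|\bar\nu)\le I .
$$
Applying data processing once more, with the map $\ell(x,\cdot)$, we obtain
$$
u_i(x)-U_x(\bar\nu_{-i})\le w_{N-1}(I). \tag{12}
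$$

Next, let $\sigma_i=\nu_i-\bar\nu$ and $\delta_i=\mathrm d_{\rm TV}(\nu_i,\bar\nu)$. Then $\bar\nu_{-i}=\bar\nu-\sigma_i/(N-1)$. Changing one sample changes the integrand of $U_x$ by at most $1$. Hence, on $[0,1]$, the function $z\mapsto U_x(\bar\nu-z\sigma_i/(N-1))$ has first derivative bounded by $\delta_i$ and second derivative bounded by $2\delta_i^2$. It follows that
$$
U_x(\bar\nu_{-i})-U_x(\bar\nu)\le\min\Big\{1,\ -\int a_x\,d\sigma_i+\delta_i^2\Big\}.
$$
Here $a_x$ is the conditional expectation of the integrand of $U_x(\bar\nu)$ given one sample. It has oscillation at most $1$ and does not depend on $i$. Since $\sum_i\sigma_i=0$,
$$
\Big|\sum_i\iint a_x(y)\,\sigma_i(dy)\,\nu_i(dx)\Big|=\Big|\sum_i\iint a_x(y)\,\sigma_i(dy)\,\sigma_i(dx)\Big|\le2\sum_i\delta_i^2 .
$$
Pinsker's inequality gives $\sum_i\delta_i^2\le I/2$. Therefore
$$
D_t\le w_{N-1}(I)+\min\{1,3I/(2N)\}.
$$
Summing over $t=1,\dots,H$ and subtracting the saved regularization cost completes the proof. ∎

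*Proof of Lemma 2.* Define $\chi$ on $[0,1/4]$ by $\chi(p(1-p))=h(p)$. With $x=1-4v$,
$$
\chi(v)=\log2-\sum_{j\ge1}\frac{x^j}{2j(2j-1)} .
$$
Thus $\chi$ is increasing and concave. The identity $h''(p)=-1/(p(1-p))$ becomes
$$
2v\chi'(v)+v(1-4v)\,|\chi''(v)|=1. \tag{13}
$$
The series also gives
$$
(2v\chi'-\chi)'=\sum_{j\ge0}\frac{2x^j}{2j+3}>0 .
$$
Since $\chi(0)=0$ and $\chi'\ge0$, it follows that $2v\chi'\ge\chi$. Hence $\chi(v)/\sqrt v$ is nondecreasing.

Let $\mathrm{Ent}$ denote Shannon entropy. We claim that
$$
\Phi(P)=\mathrm{Ent}(P)-\chi(\mathrm{Var}\,P)
$$
is concave on the laws on any fixed finite subset of $[0,1]$ with at least two points. By continuity, it suffices to check the second derivative at a law $P$ of full support.

Let $Y\sim P$ have mean $\mu$ and variance $v$, and let $f=f(Y)$ be centered. In the direction $fP$,
$$
\Phi''=-\mathbb Ef^2+2\chi'(v)\big(\mathbb E[f\,(Y-\mu)]\big)^2+|\chi''(v)|\big(\mathbb E[f\,(Y-\mu)^2]\big)^2 .
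$$
For an independent copy $Y'$ of $Y$,
$$
2\,\mathbb E(Y-\mu)^4+6v^2=\mathbb E(Y-Y')^4\le\mathbb E(Y-Y')^2=2v .
$$
Thus $(Y-\mu)^2$ has variance at most $v(1-4v)$. The Cauchy–Schwarz inequality and (13) now give $\Phi''\le0$, proving the claim.

Return to the notation of the lemma. Using the concavity of $\Phi$, the concavity of $\chi$, and the monotonicity of $\chi(v)/\sqrt v$, in that order,
$$
\begin{aligned}
I(\mathbf P)&=n\,\mathrm{Ent}(\bar P)-\sum_k\mathrm{Ent}(P_k)\ \ge\ n\chi(v)-\sum_k\chi(\mathrm{Var}\,P_k)\\
&\ge n\big(\chi(v)-\chi(v_0)\big)\ \ge\ n\chi(v)\big(1-\sqrt{v_0/v}\big).
\end{aligned}
$$
Since $\chi(v)=h(p)$, the lemma follows. ∎

*Proof of Lemma 3.* The case $M=0$ is trivial. Write $Q_k=(1-q_k)B_0+q_kB_k$, where each $B_k$ is a law on $[0,1]$. Take independent samples $Z_{k,l}\sim B_k$ for $0\le k\le n$ and $l\ge1$. For $r\in\mathbb Z_{\ge0}^n$, put $|r|=\sum_kr_k$ and
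$$
\Sigma(r)=\sum_{k=1}^n\sum_{l\le r_k}Z_{k,l}+\sum_{l\le n}Z_{0,l}-\sum_{l\le|r|}Z_{0,l}.
$$
Increasing one coordinate of $r$ by one changes $\Sigma(r)$ by at most $1$.

Consider three random vectors, each independent of the samples:

- $r$ has independent $\mathrm{Ber}(q_k)$ coordinates.
- $r'$ has independent $\mathrm{Poi}(q_k)$ coordinates.
- $r''$ counts the outcomes of $n$ independent trials, each giving label $k$ with probability $q_k/n$ and no label otherwise.

Then $\Sigma(r)$ has the law of $S(\mathbf Q)$, and $\Sigma(r'')$ has the law of $S(\bar{\mathbf Q})$. The vectors $r'$ and $r''$ can be generated from one i.i.d. sequence of labels with probabilities $q_k/M$, stopped after $\mathrm{Poi}(M)$ and $\mathrm{Bin}(n,M/n)$ terms, respectively. Hence $\Sigma(r')$ and $\Sigma(r'')$ are at Wasserstein distance at most $M^2/n$.

Couple $r$ and $r'$ as in (2), independently across coordinates, and set $d_k=r'_k-r_k$. Conditionally on $(r,r')$,
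$$
\Sigma(r')-\Sigma(r)=\sum_{k=1}^nd_k(\hat Z_k-\hat Z_0).
$$
Here the $\hat Z_k$ are independent, $\hat Z_k$ is an average of $|d_k|$ samples from $B_k$, and $\hat Z_0$ is an average of $|\sum_kd_k|$ samples from $B_0$. An empty average has total coefficient zero and can be chosen arbitrarily. By convexity, replacing each average by a single sample, independent of $(r,r')$, cannot decrease the mean absolute value. Consequently,
$$
\mathbb E|\Sigma(r')-\Sigma(r)|\le\max_{z\in[0,1]^{n+1}}\mathbb E\Big|\sum_kd_k(z_k-z_0)\Big|\le\mathbb E\Big|\sum_kd_k\Big| .
$$
For the last step, note that the maximum is attained at a vertex. There the nonzero coefficients $z_k-z_0$ are all $+1$ or all $-1$, and adding the omitted independent centered terms cannot decrease the expectation.

Let $d_k^*=\zeta_k(X_k-1)$, where $\zeta_k\sim\mathrm{Ber}(q_k)$ and $X_k\sim\mathrm{Poi}(1)$ are all independent. For $q\in[0,1]$, convexity gives $q-1+e^{-q}\le q/e$. Also, $e^{-q}q^j\le q/e$ for $j\ge2$. By (2),
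$$
\mathbb P\{d_k=j\}\le\mathbb P\{d_k^*=j\}\qquad\text{for every }j\ne0 .
$$
Both variables are centered. Subtracting a supporting line at $0$ therefore shows that $\mathbb E\psi(d_k)\le\mathbb E\psi(d_k^*)$ for every convex $\psi$. Replacing the summands one at a time gives
$$
\mathbb E\Big|\sum_kd_k\Big|\le\mathbb E\Big|\sum_kd_k^*\Big|=\mathbb E\,g\Big(\sum_k\zeta_k\Big).
$$

Finally, every integer $j\ge0$ satisfies
$$
g(j)\le G_n\big(j\log(en)\big)+jn^{-1/3}.
$$
For $j\le n^{2/3}\le n/2$, this follows from (3) and (4). For larger $j$, it follows from $g(j)\le\sqrt j$. Since $\mathbb E\sum_k\zeta_k=M$, Jensen's inequality completes the proof. ∎

*Proof of Lemma 4.* We first construct $\mathbf Q$. Let $f_k=dP_k/d\bar P$ and $\varphi(f)=f\log f-f+1\ge0$, so that $I=\sum_k\int\varphi(f_k)\,d\bar P$. Set
$$
A_k=\{f_k>T\},\qquad p_k=P_k(A_k),\qquad M=\sum_kp_k .
$$
On $A_k$, we have $\varphi(f_k)\ge f_k(\log T-1)$. Hence $M\le I/(\log T-1)\le I\le n/2$. With $P|_A$ denoting the unnormalized restriction, define
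$$
B_0=\frac1{n-M}\sum_kP_k|_{A_k^c},\qquad P_k'=(1-p_k)B_0+P_k|_{A_k},\qquad Q_k=(1-\eta)P'_k+\eta\bar P .
$$
Both $\mathbf P'$ and $\mathbf Q$ have average $\bar P$. The family $\mathbf Q$ is $M$-sparse, with $q_k=(1-\eta)p_k+\eta M/n$. Moreover,
$$
\mathrm d_{\rm TV}(P'_i,P'_j)\le\max\{p_i,p_j\}. \tag{14}
$$

Next we bound the part of $\mathbf P$ that was removed. Let $\|\cdot\|$ be the norm of $L^2(\bar P)$. The density $b=dB_0/d\bar P$ satisfies $b\le2$, so $\|b\|^2\le2$. The density of $P_k-P_k'$ is $\xi_k=f_k\mathbf 1_{A_k^c}-(1-p_k)b$, and $\sum_k\xi_k=0$.

For all $f\ge0$, we have $(f\mathbf 1_{f\le T}-1)^2\le2T\varphi(f)$. Indeed, $\varphi''\ge1/T$ on $(0,T]$, and $\varphi\ge1$ beyond $T$. Therefore
$$
\sum_k\|\xi_k\|^2\le\sum_k\|\xi_k+b-1\|^2=\sum_k\|f_k\mathbf 1_{A_k^c}-1+p_kb\|^2\le4TI+4M\le5TI. \tag{15}
$$

We now interpolate between $\mathbf P$ and $\mathbf Q$. Fix a $1$-Lipschitz function $\theta$. Put $\tau_k=Q_k-P_k$ and $P_k^z=P_k+z\tau_k$ for $z\in[0,1]$. Let $Y_k\sim P_k^z$ be independent, and let $u_i(y)=\mathbb E\,\theta(y+\sum_{k\ne i}Y_k)$. Since $\sum_k\tau_k=0$,
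$$
\frac d{dz}\,\mathbb E\,\theta\Big(\sum_kY_k\Big)=\sum_i\int u_i\,d\tau_i=\frac1{2n}\sum_{i\ne j}\int(u_i-u_j)\,d(\tau_i-\tau_j). \tag{16}
$$
In this formula,
$$
(u_i-u_j)(y)=\mathbb E\,\psi_{ij}\Big(y+\sum_{k\ne i,j}Y_k\Big),\qquad
\psi_{ij}(x)=\int\theta(x+y')\,(P_j^z-P_i^z)(dy'). \tag{17}
$$
We have $|\psi_{ij}|\le\delta_{ij}$, where $\delta_{ij}=\mathrm d_{\rm TV}(P_i^z,P_j^z)$. The triangle inequality through $\bar P$ and Pinsker's inequality give
$$
\sum_{i,j}\mathrm d_{\rm TV}(P_i,P_j)^2\le2nI. \tag{18}
$$
By (14), the same sum for $\mathbf Q$ is at most $2nM\le2nI$. Convexity then gives $\sum_{i,j}\delta_{ij}^2\le2nI$.

Decompose
$$
\tau_i-\tau_j=-(\xi_i-\xi_j)\bar P-\eta(P'_i-P'_j).
$$
By (14) and $|u_i-u_j|\le1$, the second part contributes at most $2\eta M$ to (16) in absolute value.

For the first part, observe that $P_k^z\ge z\eta\bar P$. We may thus generate the variables $Y_k$, $k\ne i,j$, so that a number $J\sim\mathrm{Bin}(n-2,z\eta)$ of them are independent samples $V_1,\dots,V_J$ from $\bar P$. Let $V_0\sim\bar P$ be one more independent sample, and let $\xi=\xi_i-\xi_j$, which is centered under $\bar P$. Given which variables were generated in this way, $V_0,\dots,V_J$ are exchangeable and enter (17) only through their sum. Hence
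$$
\Big|\int(u_i-u_j)\,\xi\,d\bar P\Big|\le\delta_{ij}\,\mathbb E\Big|\frac1{J+1}\sum_{l=0}^J\xi(V_l)\Big|\le\frac{\delta_{ij}\,\|\xi_i-\xi_j\|}{\sqrt{z\eta(n-1)}},
$$
where we used $\mathbb E[1/(J+1)]\le1/(z\eta(n-1))$.

By (15), $\sum_{i,j}\|\xi_i-\xi_j\|^2\le10nTI$. The Cauchy–Schwarz inequality now bounds the absolute value of (16) by
$$
2\eta M+I\sqrt{\frac{5T}{z\eta(n-1)}} .
$$
Integrating over $z\in(0,1]$ proves the lemma. ∎

*Proof of (11).* The function $\theta$ in the proof of Lemma 1 now has a $\gamma$-Lipschitz derivative, where $\gamma=2L_{\max}K_2/(K_\Theta N)$. The mixed second differences of $(y,y')\mapsto\theta(x+y+y')$ on $[0,1]^2$ are thus at most $\gamma$ in absolute value.

The identities (16) and (17) also hold along the segment $P_k^z=\bar P+z(P_k-\bar P)$. On this segment, each summand on the right of (16) is at most $z\gamma\,\mathrm d_{\rm TV}(P_i,P_j)^2$. By (18), we may replace $w_{N-1}(I)$ in (12) by $\gamma I/2$. The loss is therefore zero if $\kappa(\gamma+3/N)\le1$, which is (11). ∎
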